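\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\text{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\hatv}{\widehat{v}}
\newcommand{\hatw}{\widehat{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}_F}
\newcommand{\moc}{M_{oc}}
\newcommand{\mpi}{M_{pi}}
\newcommand{\mhyb}{M_{hyb}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{Selling to a strategic bidder and a profiled agent\\ when the prediction error is bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
Caragiannis and Kalantzis (2025) study the sale of an item to a strategic bidder or a profiled agent. Instead of a bid from the latter, the seller gets a prediction $\hatv$ that has the same distribution as her valuation $v_h$. They ask what can be gained from a known bound on the prediction error. We answer this question for multiplicative errors, $a\hatv\leq v_h\leq b\hatv$, by finding the exact consistency--robustness frontier in the worst case over regular distributions with finite mean. The best robustness is $\min\{1/a,\rho(b)\}$, where $\rho(b)>1$ solves $\rho-\ln\rho=1+\ln b$. Thus, if errors are at most a factor $\eta$ in both directions, discounting the prediction by $\eta$ is optimal precisely up to $\eta\approx 3.513$, and the best robustness grows as $\ln\eta+\ln\ln\eta+O(1)$. The frontier is the same for any number of agents under a matroid constraint, when each profiled agent may receive one offer. For general downward-closed constraints and arbitrary distributions of the profiled agents, the best robustness is $1/a$. Finally, for two agents with exponential valuations, we find the most robust mechanism when $b=\infty$ and when $\eta\leq 1.839$. This gives lower bounds for monotone hazard rate distributions.
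\end{abstract}

\section{Introduction}\label{sec:intro}

A seller often faces buyers of two kinds. Some take part in an auction and state a bid. Others only accept or reject a price, and what the seller knows about them comes from a profiling service. Such a service is seldom exactly right, but it may come with a promise that it is never far off. How much revenue is this promise worth?

We study this question in the model of \citet{CK25}. One item is for sale, and two agents have independent valuations with the same distribution $F$. The {\em strategic bidder} bids. For the {\em profiled agent}, the mechanism sees a prediction $\hatv$ of her valuation $v_h$. The distinctive assumption of the model is that $\hatv$ also has distribution $F$, while its correlation with $v_h$ is unknown. In other words, the service describes the population correctly but may be wrong about individuals. Revenue is compared to the optimal revenue of a seller who knows $v_h$. The ratio of this benchmark to the revenue of a mechanism is its {\em consistency} if the prediction is correct, and its {\em robustness} under the worst prediction.

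For monotone hazard rate (MHR) distributions, Caragiannis and Kalantzis prove a robustness of $10.873$ for the mechanism $\moc$ that trusts the prediction, and of $2.575$ for the best mechanism $\mpi$ that ignores it. For regular distributions, they show that no mechanism has bounded robustness. They close by asking whether a known bound on the prediction error allows better mechanisms.

We suppose that $a\hatv\leq v_h\leq b\hatv$ for known parameters $0\leq a<1<b\leq\infty$. Our main result characterizes, for all $a$ and $b$, the pairs of consistency and robustness that can be guaranteed for every regular distribution with finite mean. All these pairs are attained by running $\moc$ on a randomly rescaled prediction. The characterization has three consequences.

First, the best robustness is exactly
\[
\min\{1/a,\ \rho(b)\},\qquad\text{where $\rho(b)>1$ solves }\ \rho-\ln\rho=1+\ln b .
\]
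A bound on either side of the error is therefore enough to dispense with the MHR assumption. The two sides are far from equally useful. Overestimates seem to be the dangerous errors, since they cause offers to be rejected. Yet excluding overestimates by more than a factor $\eta$ gives robustness $\eta$, while excluding underestimates by more than that factor gives $\ln\eta+\ln\ln\eta+O(1)$. For the best robustness, having both bounds is worth no more than having the better one.

Second, symmetric errors ($1/a=b=\eta$) exhibit a threshold. Up to $\eta\approx 3.513$, no mechanism has better worst-case robustness than the one that divides the prediction by $\eta$. Above the threshold, this mechanism is suboptimal.

Third, no error bound reconciles perfect consistency with bounded robustness. However, for finite $b$, giving up a small fraction $\eps$ of the benchmark under a correct prediction buys a robustness of $(1+o(1))\sqrt{(b-1)/(2\eps)}$, and this is optimal.

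The lower bound needs predictions that are misleading at almost every scale, respect the error bounds, and have {\em exactly} the distribution of the valuation. We construct them for Pareto distributions. The construction shows that, in the worst case, equality of the two distributions helps the seller only through the equality of their means.

We then turn to more agents, the other direction proposed by Caragiannis and Kalantzis. The frontier does not change for any number of strategic bidders and profiled agents under a matroid constraint, provided that each profiled agent may receive an offer. Under general downward-closed constraints, or when only one offer is allowed in total, examples with discrete distributions show that robustness $1/a$ cannot be improved.

Our positive results apply in particular to MHR distributions, but we do not determine the worst case over this smaller class. Instead, we solve the two-agent problem for the exponential distribution, both when only overestimates are bounded and when errors are symmetric with $\eta\leq 1.839$. The resulting lower bounds range from $1$ to the value $1.902$ that Caragiannis and Kalantzis compute for $\mpi$ on this distribution.

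Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:warmup} introduces the quantity that describes the frontier. The mechanism and the matching lower bound are in Sections~\ref{sec:mechanism} and~\ref{sec:lower}, and their consequences are in Section~\ref{sec:tradeoff}. Section~\ref{sec:more} treats more agents and Section~\ref{sec:mhr} treats the exponential distribution. Section~\ref{sec:discussion} lists what remains open.

\paragraph{Related work.}
Auctions with predictions were studied by \citet{XL22}. Apart from \citet{CK25}, the work closest to ours is that of \citet{CK24}, where valuations lie in a known interval and guarantees must hold for every valuation. For one buyer, and in our notation, their Theorem~3 says that consistency $1/\alpha$ and robustness $1/\beta$ are compatible if and only if $\alpha+\beta\ln\max\{1/a,\,b\beta/(a\alpha)\}\leq 1$. The best robustness is then $1+\ln(b/a)$, both error bounds are needed, and $\alpha=1-\eps$ forces robustness $\Omega(1/\eps)$. Our results show how each of these conclusions changes when the prediction has the right distribution. Like that paper, we express feasibility as an integral constraint on payments.

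\citet{LMM25} and \citet{TTW26} consider Bayesian sellers whose signal is either correct or an independent draw from the prior. The latter find an exact frontier for a buyer who knows which case holds. \citet{SSPS26} find a frontier for predictions of the optimal price. In our setting, by contrast, an adversary chooses the joint distribution of the prediction and the valuation.

The number $\rho(b)$ is known from robust pricing. It is the worst ratio of mean valuation to revenue for one buyer with mean $1$ and support in $[0,b]$, and the corresponding random price has a piecewise linear payment function \citep{CFKMMM18,EGH21}. \citet{BCTYZ26} use such prices in auctions where the expected highest valuation is known. We borrow this form of payment function. Note that our seller does not know the conditional mean of $v_h$ given $\hatv$, but does know $F$, so neither our upper nor our lower bound is an instance of these results.

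We also use several standard ideas. These are the invariance of power-law tails under independent rescaling \citep{B65}, the use of bids as a source of randomness \citep{CHLS19}, greedy sequential pricing on matroids \citep{CHMS10}, the disjoint-groups set system \citep{BIK07}, and the decomposition of a distribution into equal-revenue pieces \citep{BBM15}.

\section{Preliminaries}\label{sec:prelim}

We write $x^+=\max\{x,0\}$. The strategic bidder $s$ and the profiled agent $h$ have independent valuations $v_s$ and $v_h$ with distribution $F$. We assume that $F$ has a finite mean and a positive density $f$ on an interval of non-negative reals. It is {\em regular} if the virtual valuation $\phi(z)=z-\frac{1-F(z)}{f(z)}$ is non-decreasing, and {\em MHR} if $\frac{f(z)}{1-F(z)}$ is non-decreasing.

A {\em prediction} is a random variable $\hatv$ with distribution $F$ such that the pair $(\hatv,v_h)$ is independent of $v_s$. It is {\em correct} if $\hatv=v_h$. Throughout, we fix $0\leq a<1<b\leq\infty$ and call a prediction {\em admissible} if, with probability one,
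\[
a\,\hatv\leq v_h\leq b\,\hatv .
\]
The choice $a=0$, $b=\infty$ imposes no restriction and gives the model of \citet{CK25}.

A mechanism knows $F$, $a$, and $b$, but not the joint distribution of $\hatv$ and $v_h$. It sees the bid and the prediction and may toss coins. It then sells to $s$, makes a take-it-or-leave-it offer to $h$, or keeps the item. Agent $h$ accepts if the price is at most $v_h$. For every prediction, the mechanism must be truthful and individually rational for $s$.

We use two facts from \citet{M81}. In every such mechanism, the expected payment of $s$ is at most $\E[\phi(v_s)\one\{s\text{ wins}\}]$. Moreover, any allocation rule that is monotone in the bid is made truthful by charging critical bids, and the expected payment then equals this expression. We may thus count a sale to $s$ as revenue $\phi(v_s)$. We call revenue counted in this way {\em virtual revenue}.

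The benchmark is
\[
\B=\E[\max\{\phi(v_s),v_h\}].
\]
Under a correct prediction, it is attained by mechanism $\moc$, which sells to $s$ if $\phi(v_s)\geq\hatv$ and otherwise offers the price $\hatv$ to $h$. For $0<\beta\leq\alpha\leq 1$, a mechanism has {\em guarantee} $(\alpha,\beta)$ on $F$ if its expected revenue is at least $\alpha\B$ under the correct prediction and at least $\beta\B$ under every admissible prediction. This means consistency at most $1/\alpha$ and robustness at most $1/\beta$. Assuming $\beta\leq\alpha$ loses nothing, since the correct prediction is admissible.

\section{Analysis warm-up}\label{sec:warmup}

Suppose that we offer the price $Z\hatv$ to agent $h$, where $Z$ is random. If $v_h=u\hatv$, her expected payment is $P(u)\hatv$, where $P(u)=\E[Z\one\{Z\leq u\}]$. For consistency, we want $P(1)\geq\alpha$. For robustness, it is enough that $P(u)\geq\beta+\lambda(u-1)$ on $[a,b]$ for {\em some} slope $\lambda$, because the resulting term $\lambda(v_h-\hatv)$ has mean zero. This motivates the following definitions, for $\lambda\geq 0$:
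\begin{align}\label{eq:K}
P_\lambda(u)&=\max\bigl\{0,\ \alpha\one\{u\geq 1\},\ \beta+\lambda(\min\{u,b\}-1)\bigr\},&
K(\lambda)&=\int_a^\infty\frac{P_\lambda(u)}{u^2}\ud u .
\end{align}
We will prove that guarantee $(\alpha,\beta)$ is possible on all regular distributions if and only if $K(\lambda)\leq 1$ for some $\lambda\geq 0$. The first lemma turns this condition into a random factor $Z$.

\begin{lemma}\label{lem:Z}
Suppose that $K(\lambda)\leq 1$. Let $\pi=(\beta-\lambda(1-a))^+$ and $\kappa=\pi+\lambda-\beta$. Then $\kappa\geq 0$, and there is a positive random variable $Z\geq a$ such that
\begin{enumerate}
\item[(i)] $\E[Z\one\{Z\leq 1\}]\geq\alpha$;
\item[(ii)] $\E[Z\one\{Z=a\}]=\pi$;
\item[(iii)] $\E[Z\one\{a<Z\leq u\}]\geq\lambda u-\kappa$ for every finite $u\in[0,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definitions give $\kappa\geq\lambda a\geq 0$. Let $P$ be equal to $P_\lambda$ on $[a,\infty)$ and to $0$ below $a$. This function is non-decreasing and right-continuous, with $P(a)=\pi$ and $P(1)=\alpha$. If $a=0$, finiteness of $K(\lambda)$ forces $\pi=0$. The measure $\ud P(z)/z$ on $(0,\infty)$ has total mass
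\[
\int\frac{\ud P(z)}{z}=\int\int_z^\infty\frac{\ud u}{u^2}\ud P(z)=\int_0^\infty\frac{P(u)}{u^2}\ud u=K(\lambda)\leq 1 .
\]
We define the distribution of $Z$ by adding an atom of mass $1-K(\lambda)$ at $1$ to this measure. Properties (i) and (ii) are immediate. For $u\geq a$, the left-hand side of (iii) is at least $P(u)-\pi\geq\beta+\lambda(u-1)-\pi=\lambda u-\kappa$. For $u<a$, the right-hand side is at most $\lambda a-\kappa\leq 0$.
\end{proof}

The same calculation gives $K$ in closed form. For $b<\infty$ and $\lambda>0$, let $\ell=\max\{a,1-\beta/\lambda\}$ and $m=\min\{b,1+(\alpha-\beta)/\lambda\}$. The function $P$ jumps by $\pi$ at $a$ and by $\alpha-\beta$ at $1$, has slope $\lambda$ on $(\ell,1)$ and $(m,b)$, and is otherwise flat. Hence,
\begin{align}\label{eq:K-explicit}
K(\lambda)=\frac{\pi}{a}+\alpha-\beta+\lambda\ln\frac{b}{\ell m},
\end{align}
where $\pi/a$ is read as $0$ if $\pi=0$, and $K(\lambda)=\infty$ if $\ell=0$. For every $b$, we have $K(0)=\beta/a+\alpha-\beta$. If $b=\infty$, then $K(\lambda)=\infty$ for all $\lambda>0$.

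\section{The rescaling mechanism}\label{sec:mechanism}

Mechanism $M_Z$ draws $Z$ as in Lemma~\ref{lem:Z} and runs $\moc$ with $Z\hatv$ in place of $\hatv$. It is truthful for every value of $Z$. To analyze it, fix $v_s$, $v_h$, and $\hatv>0$ with $a\hatv\leq v_h\leq b\hatv$, and let
\[
c=\phi(v_s)^+,\qquad w=\max\{c,v_h\},\qquad\hatw=\max\{c,\hatv\}.
\]
Denote by $R(z)$ the virtual revenue when $Z=z$. It equals $c$ if $c\geq z\hatv$, and $z\hatv\one\{z\hatv\leq v_h\}$ otherwise.

\begin{lemma}\label{lem:pointwise}
We have $\E_Z[R(Z)]\geq\beta\hatw+\lambda(w-\hatw)$. If $\hatv=v_h$, we also have $\E_Z[R(Z)]\geq\alpha w$.
\end{lemma}

\begin{proof}
If $z\leq 1$ and $z\hatv\leq v_h$, then $R(z)=\max\{c,z\hatv\}\geq z\hatw$. Together with Lemma~\ref{lem:Z}(i), this proves the second claim. Together with Lemma~\ref{lem:Z}(ii), it shows that the event $Z=a$ contributes at least $\pi\hatw$ to $\E_Z[R(Z)]$.

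Let $y=\hatv$ if $v_h>c$, and $y=\hatw$ otherwise. In both cases, $y\leq\hatw$ and $w\leq by$. We claim that $R(z)\geq zy$ whenever $zy\leq w$. In the first case, $zy\leq w$ means that $h$ would accept the offer, so $R(z)=\max\{c,z\hatv\}\geq zy$. In the second case, it means that $c\geq zy\geq z\hatv$, so $R(z)=c\geq zy$. Applying Lemma~\ref{lem:Z}(iii) with $u=w/y$, we obtain
\[
\E_Z[R(Z)]\geq\pi\hatw+y\,\E[Z\one\{a<Z\leq w/y\}]\geq\pi\hatw+\lambda w-\kappa y\geq(\pi-\kappa)\hatw+\lambda w .
\]
The lemma follows, since $\pi-\kappa=\beta-\lambda$.
\end{proof}

The model of \citet{CK25} is stated for deterministic mechanisms. This is no obstacle, because a losing bid can replace the coins.

\begin{lemma}\label{lem:derandomize}
For regular $F$, there is a deterministic mechanism whose expected revenue is at least that of $M_Z$ under every prediction.
\end{lemma}

\begin{proof}
Fix $\hatv$. Let $q$ be the probability, over $v_s$ and $Z$, that $M_Z$ makes an offer to $h$, and let $G$ be the distribution of the price given that it does. The quantile $t=F(v_s)$ is uniform on $[0,1]$. The new mechanism sells to $s$ at the price $F^{-1}(q)$ if $t>q$, and otherwise offers $G^{-1}(t/q)$ to $h$. Bidder $s$ faces a posted price, so the mechanism is truthful.

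Given $(\hatv,v_h)$, the offer to $h$ has the same distribution as under $M_Z$, so her expected payment is unchanged. Bidder $s$ wins with the same probability as before, but now at her highest valuations. Since $\phi$ is non-decreasing, her expected payment does not decrease.
\end{proof}

\begin{theorem}\label{thm:upper}
If $K(\lambda)\leq 1$ for some $\lambda\geq 0$, then for every regular distribution $F$ with finite mean there is a deterministic mechanism with guarantee $(\alpha,\beta)$ on $F$.
\end{theorem}

\begin{proof}
The pairs $(v_s,v_h)$ and $(v_s,\hatv)$ have the same distribution, so $\E[w]=\E[\hatw]=\B$. Take expectations in Lemma~\ref{lem:pointwise} and apply Lemma~\ref{lem:derandomize}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The analysis of $M_Z$ uses a single consequence of the assumption that $\hatv$ has distribution $F$, namely $\E[w]=\E[\hatw]$. We now show that nothing more can be extracted from this assumption in the worst case.

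For $\gamma>1$, let $F_\gamma(z)=1-z^{-\gamma}$ for $z\geq 1$, with density $f_\gamma$. The virtual valuation is $(1-1/\gamma)z$, so $F_\gamma$ is regular, and no mechanism collects more than $\E[\phi(v_s)]=1$ from $s$. The benchmark is at least the mean $V_\gamma=\gamma/(\gamma-1)$, which tends to infinity as $\gamma\to 1$. The next lemma constructs admissible predictions for which $v_h/\hatv$ is an independent random factor, except on an event of bounded value to the seller.

\begin{lemma}\label{lem:coupling}
Let $\hatv$ have distribution $F_\gamma$. Let $U$ be independent of $\hatv$ and take finitely many values in $[a,b]$, the largest being $\bar u<\infty$. If $\E[U^\gamma]=1$, there is a random variable $v_h$ with distribution $F_\gamma$ such that $a\hatv\leq v_h\leq b\hatv$ and $v_h\leq\max\{U\hatv,\bar u\}$.
\end{lemma}

\begin{proof}
For $u>0$, the density of $u\hatv$ at a point $z\geq 1$ is $f_\gamma(z)u^\gamma\one\{u\leq z\}$. Hence, the density of $U\hatv$ at $z\geq 1$ falls short of $f_\gamma(z)$ by
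\[
g(z)=f_\gamma(z)\bigl(1-\E[U^\gamma\one\{U\leq z\}]\bigr)=f_\gamma(z)\,\E[U^\gamma\one\{U>z\}].
\]
The function $g$ is non-negative and vanishes for $z\geq\bar u$. Its integral over $[1,\infty)$ is $\Pr[U\hatv<1]$.

Set $v_h=U\hatv$ if $U\hatv\geq 1$. Otherwise, draw $v_h$ from the density proportional to $g$. Then $v_h$ has density $f_\gamma$. The required inequalities are clear in the first case. In the second, $a\hatv\leq U\hatv<1\leq v_h\leq\bar u\leq b\hatv$, where the last step uses $\hatv\geq 1$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $K(\lambda)>1$ for every $\lambda\geq 0$, then for all $\gamma>1$ sufficiently close to $1$, no mechanism, even a randomized one, has guarantee $(\alpha,\beta)$ on the regular distribution $F_\gamma$.
\end{theorem}

\begin{proof}
Suppose that such mechanisms exist for a sequence of values $\gamma\to 1$. We will find $\lambda\geq 0$ with $K(\lambda)\leq 1$.

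For each $\gamma$ in the sequence, let $\Pi$ be the price offered to $h$, with $\Pi=0$ if there is no offer. The price depends only on $v_s$, $\hatv$, and the coins. The joint distribution of $(\hatv,\Pi)$ is therefore the same under all predictions. Define
\[
Q_\gamma(u)=\frac{\E[\Pi\,\one\{\Pi\leq u\hatv\}]}{V_\gamma},\qquad u\geq 0.
\]
This function is non-decreasing and satisfies $0\leq Q_\gamma(u)\leq u$. Exchanging the order of integration gives
\begin{align}\label{eq:budget}
\int_0^\infty\frac{Q_\gamma(u)}{u^2}\ud u=\frac{\E[\hatv\,\one\{\Pi>0\}]}{V_\gamma}\leq 1 .
\end{align}
Since $s$ pays at most $1$ in expectation, the guarantee under the correct prediction implies
\begin{align}\label{eq:cons}
\alpha V_\gamma\leq 1+V_\gamma\,Q_\gamma(1).
\end{align}
Next, take $u\in[a,1)$ and a finite $u'\in(1,b]$. Let $X$ be an independent random variable with values in $\{u,u'\}$ and mean $1$. Then $U=X^{1/\gamma}$ has values in $[u,u']$ and satisfies $\E[U^\gamma]=1$. Under the admissible prediction of Lemma~\ref{lem:coupling}, agent $h$ pays at most $\Pi\one\{\Pi\leq U\hatv\}+u'$. As $U$ is independent of $(\hatv,\Pi)$, we get
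\begin{align}\label{eq:rob}
\beta V_\gamma\leq 1+u'+V_\gamma\,\E\bigl[Q_\gamma(X^{1/\gamma})\bigr].
\end{align}

By Helly's selection theorem, we may assume that $Q_\gamma$ converges pointwise to a non-decreasing function. Let $Q$ be the right-continuous version of the limit. By (\ref{eq:budget}) and Fatou's lemma, $\int_0^\infty Q(u)u^{-2}\ud u\leq 1$. By monotonicity, $\limsup Q_\gamma(z_\gamma)\leq Q(z)$ whenever $z_\gamma\to z$. Dividing (\ref{eq:cons}) and (\ref{eq:rob}) by $V_\gamma$ and passing to the limit, we obtain $Q(1)\geq\alpha$ and $\E[Q(X)]\geq\beta$. Since $\Pr[X=u]=\frac{u'-1}{u'-u}$, the latter inequality reads
\begin{align}\label{eq:slopes}
\frac{\beta-Q(u)}{1-u}\leq\frac{Q(u')-\beta}{u'-1}.
\end{align}
Let $\lambda$ be the infimum of the right-hand side over all finite $u'\in(1,b]$. It is non-negative, because $Q(u')\geq\alpha\geq\beta$. We have $Q(z)\geq\beta+\lambda(z-1)$ for every finite $z\in[a,b]$: for $z>1$ by the choice of $\lambda$, for $z<1$ by (\ref{eq:slopes}), and for $z=1$ because $\alpha\geq\beta$. As $Q$ is non-negative and non-decreasing with $Q(1)\geq\alpha$, it follows that $Q\geq P_\lambda$ on $[a,\infty)$. Thus $K(\lambda)\leq 1$, a contradiction.
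\end{proof}

The proof never uses that the two agents compete for one item. It therefore also covers truthful mechanisms that may sell to $s$ after $h$ has rejected her offer.

\section{Consistency--robustness trade-offs}\label{sec:tradeoff}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the frontier, and (\ref{eq:K-explicit}) reduces its computation to a minimization in one variable. For $b=\infty$, the condition is linear:
\begin{align}\label{eq:linear}
\alpha+\beta\,(1/a-1)\leq 1 .
\end{align}
For $a=0$, this recovers the impossibility result of \citet{CK25}. We now examine the two ends of the frontier for general $b$. Recall that $\rho(b)>1$ solves $\rho-\ln\rho=1+\ln b$, and let $\rho(\infty)=1/0=\infty$.

\begin{theorem}\label{thm:best}
The best robustness that can be guaranteed on all regular distributions with finite mean is $\min\{1/a,\rho(b)\}$.
\end{theorem}

\begin{proof}
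We may take $\alpha=\beta$. The case $b=\infty$ follows from (\ref{eq:linear}), so let $b<\infty$ and $\rho=\rho(b)$. We must show that $\min_\lambda K(\lambda)=\beta\min\{1/a,\rho\}$.

On the interval $0\leq\lambda\leq\beta/(1-a)$, the function $K$ is affine if $a>0$ and infinite if $a=0$. Hence, only the endpoints of this interval matter, and $K(0)=\beta/a$. The values $\lambda\geq\beta/(1-a)$ correspond to $\ell=1-\beta/\lambda\in[a,1)$. For these, (\ref{eq:K-explicit}) and the inequality $\ln x\leq x-1$ give
\[
K(\lambda)=\beta\,\frac{\ln(b/\ell)}{1-\ell}=\beta\,\frac{\rho-1-\ln(\rho\ell)}{1-\ell}\geq\beta\rho ,
\]
with equality at $\ell=1/\rho$. This value of $\ell$ is available exactly when $\rho\leq 1/a$, which proves the claim.
\end{proof}

If $1/a\leq\rho(b)$, the constant factor $Z=a$ is optimal. Otherwise, it is optimal to draw $\ln Z$ uniformly from $[-\ln\rho(b),\ln b]$. For $1/a=b=\eta$, the first case occurs exactly when $\eta\leq 1+2\ln\eta$, that is, up to $\eta\approx 3.513$. The equation for $\rho$ gives $\rho(\eta)=\ln\eta+\ln\ln\eta+O(1)$ as $\eta\to\infty$. As an example of a one-sided bound, a prediction that is always at least half of the valuation yields robustness $\rho(2)\approx 2.678$, however large its overestimates are.

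\begin{theorem}\label{thm:near}
No guarantee $(1,\beta)$ with $\beta>0$ is possible on all regular distributions with finite mean. For fixed $a$ and $b<\infty$, the best robustness that can be guaranteed on this class together with consistency $1/(1-\eps)$ is $(1+o(1))\sqrt{(b-1)/(2\eps)}$ as $\eps\to 0$.
\end{theorem}

\begin{proof}
For $\alpha=1-\eps$, the condition $K(\lambda)\leq 1$ is equivalent to $I_1+I_2\leq\eps$, where
\[
I_1=\int_a^1\frac{(\beta-\lambda(1-u))^+}{u^2}\ud u,\qquad
I_2=\int_1^\infty\frac{(\beta+\lambda(\min\{u,b\}-1)-\alpha)^+}{u^2}\ud u .
\]
The first claim holds because $I_1>0$ whenever $\beta>0$.

Fix $\xi\in(0,1)$, and take $\beta=\xi\sqrt{2\eps/(b-1)}$ and $\lambda=(\alpha-\beta)/(b-1)$. For small $\eps$, we have $I_2=0$ and $I_1\leq\frac{\beta^2}{2\lambda}(1-\beta/\lambda)^{-2}=(\xi^2+o(1))\eps$, so the condition holds.

Conversely, suppose that the condition holds. Integrating over $u\geq b$ only, we get $\eps\geq I_2\geq(\lambda(b-1)-1)/b$. Hence, $\lambda\leq\bar\lambda=(1+b\eps)/(b-1)$, and so $\eps\geq I_1\geq\int_a^1(\beta-\bar\lambda(1-u))^+\ud u$. This forces $\beta\to 0$ as $\eps\to 0$. The last integral is then equal to $\beta^2/(2\bar\lambda)$, which gives $\beta\leq(1+o(1))\sqrt{2\eps/(b-1)}$.
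\end{proof}

\section{More agents}\label{sec:more}

Now consider any number of strategic bidders, with independent valuations from possibly different regular distributions, and a set $H$ of profiled agents. The vectors $v_H$ and $\hatv_H$ of their valuations and predictions have the same distribution on $(0,\infty)^H$. This distribution need not be regular or a product. We assume that all means are finite, that $(v_H,\hatv_H)$ is independent of the valuations of the strategic bidders, and that $a\hatv_i\leq v_i\leq b\hatv_i$ for all $i\in H$. The set of agents served must be independent in a given matroid with rank function $\rk$. Offers are binding and are made one after another, at most one to each profiled agent.

Let $c_i=\phi_i(v_i)^+$ for each strategic bidder $i$. For non-negative weights $x$, let $W(x)$ be the maximum weight of an independent set. The benchmark is again the optimal revenue of a seller who knows $v_H$, namely $\E[W(c,v_H)]$. We recall that
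\begin{align}\label{eq:layers}
W(x)=\int_0^\infty\rk(\{i:x_i\geq t\})\ud t ,
\end{align}
and that $W(x)$ is attained by the greedy algorithm. This algorithm scans the agents of positive weight in order of non-increasing weight, and selects an agent exactly when she is not spanned by those scanned before her. We break ties in favor of strategic bidders, and then by a fixed order.

Mechanism $M_Z$ extends as follows. It draws one factor $Z$ as in Lemma~\ref{lem:Z} and runs the greedy algorithm with weights $(c,Z\hatv_H)$. The selected strategic bidders form a set $A(Z)$. They are served and pay their critical bids. The mechanism then visits {\em all} profiled agents in order of non-increasing prediction. It offers the price $Z\hatv_i$ to agent $i$ if she can be added to the agents served so far. Membership in $A(Z)$ is monotone in the bid and does not depend on the responses, so the mechanism is truthful.

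Fix all valuations and predictions. Let $w=W(c,v_H)$ and $\hatw=W(c,\hatv_H)$, let $R(z)$ be the virtual revenue when $Z=z$, and let $N(z)=\{i\in H:z\hatv_i\leq v_i\}$.

\begin{lemma}\label{lem:greedy}
$R(z)$ is the maximum weight, under $(c,z\hatv_H)$, of an independent subset of $A(z)\cup N(z)$.
\end{lemma}

\begin{proof}
Deleting other agents cannot cause a selected agent to become spanned by her predecessors. Thus, the greedy algorithm on $A(z)\cup N(z)$ selects all of $A(z)$, and some optimal subset contains $A(z)$. The offers run the greedy algorithm on $N(z)$ in the matroid contracted by $A(z)$, so they find the best extension of $A(z)$.
\end{proof}

The difficulty is that a strategic bidder may be turned away in favor of a profiled agent who later rejects her offer. The next lemma shows that the total competition faced by the agents in the true optimum can be charged to $\hatw$ without loss.

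\begin{lemma}\label{lem:surrogate}
Let $S$ be the greedy solution for the true weights $x=(c,v_H)$. There are numbers $y_i>0$ for $i\in S$ such that $x_i\leq by_i$, $\sum_{i\in S}y_i\leq\hatw$, and
\[
R(z)\geq\sum_{i\in S}zy_i\,\one\{zy_i\leq x_i\}\qquad\text{for all }z>0 .
\]
\end{lemma}

\begin{proof}
Number the strategic bidders of positive weight as $1,2,\dots$ in greedy order. This order is the same in all runs. Let $[j]=\{1,\dots,j\}$ and $H_t=\{i\in H:\hatv_i\geq t\}$. For a strategic bidder $i\in S$, all her predecessors in the run that produces $S$ are spanned by $S\setminus\{i\}$. Since $S$ is independent, this implies
\begin{align}\label{eq:notspanned}
i\notin\spn\bigl([i-1]\cup(S\cap H)\bigr).
\end{align}
In particular, $[i-1]$ does not span $i$. Let $\theta_i$ be the largest $t>0$ such that $[i-1]\cup H_t$ spans $i$, with $\theta_i=0$ if there is no such $t$. Define $y_i=\max\{c_i,\theta_i\}$. For a profiled agent $i\in S$, define $y_i=\hatv_i$. In both cases, $x_i\leq by_i$.

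Consider $i\in S$ with $zy_i\leq x_i$. If she is profiled, she belongs to $N(z)$ and has weight $zy_i$. If she is strategic, every profiled agent $j$ who precedes her under $(c,z\hatv_H)$ satisfies $z\hatv_j>c_i\geq z\theta_i$. By the choice of $\theta_i$, her predecessors do not span her. Hence, she belongs to $A(z)$ and has weight $c_i\geq zy_i$. All these agents form an independent set, so Lemma~\ref{lem:greedy} gives the bound on $R(z)$.

It remains to bound the sum. Fix $t>0$, let $k$ be the number of strategic bidders with $c_i\geq t$, and let $T=S\cap H_t$. The agents of $S$ with $y_i\geq t$ are those in $T$, those in $S\cap[k]$, and those in the set $J$ of strategic bidders $i\in S$ with $i>k$ and $\theta_i\geq t$. The difference
\[
d(j)=\rk([j]\cup H_t)-\rk([j]\cup T)
\]
is non-negative and, by submodularity, non-increasing in $j$. For $i\in J$, passing from $i-1$ to $i$ leaves the first rank unchanged, because $\theta_i\geq t$. It increases the second rank, by (\ref{eq:notspanned}). Therefore,
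\[
|J|\leq d(k)\leq\rk([k]\cup H_t)-|S\cap[k]|-|T| .
\]
So at most $\rk([k]\cup H_t)$ agents of $S$ have $y_i\geq t$. Integrating over $t$ and applying (\ref{eq:layers}) to the weights $(c,\hatv_H)$ gives $\sum_{i\in S}y_i\leq\hatw$.
\end{proof}

\begin{theorem}\label{thm:matroid}
Guarantee $(\alpha,\beta)$ can be achieved by a randomized mechanism in all the matroid instances defined above if and only if $K(\lambda)\leq 1$ for some $\lambda\geq 0$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:lower}. For sufficiency, observe that if $z\leq 1$ and $N(z)=H$, then Lemma~\ref{lem:greedy} gives $R(z)=W(c,z\hatv_H)\geq z\hatw$. Under correct predictions, this applies to all $z\leq 1$, and Lemma~\ref{lem:Z}(i) yields $\E_Z[R(Z)]\geq\alpha w$. In general, it applies on the event $Z=a$. Using Lemma~\ref{lem:surrogate} on the event $Z>a$, and then Lemma~\ref{lem:Z}(ii) and (iii), we obtain
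\[
\E_Z[R(Z)]\geq\pi\hatw+\sum_{i\in S}(\lambda x_i-\kappa y_i)\geq\pi\hatw+\lambda w-\kappa\hatw=\beta\hatw+\lambda(w-\hatw).
\]
Both $\E[w]$ and $\E[\hatw]$ are equal to the benchmark, which completes the proof.
\end{proof}

The gain from a finite $b$ can disappear if we go beyond matroids or forbid further offers after a rejection.

\begin{theorem}\label{thm:beyond}
Let $a>0$. For every $b>1$, the best worst-case robustness is exactly $1/a$ in each of the following variants of the setting of this section: (i) there is one item and at most one offer in total; (ii) the feasible sets form an arbitrary downward-closed family. The lower bounds use only profiled agents, with independent valuations from a common discrete distribution.
\end{theorem}

\begin{proof}
For the upper bound, select a feasible set of maximum weight under $(c,a\hatv_H)$, discarding agents of weight zero and breaking ties by a fixed order. Charge critical bids to its strategic bidders, and offer $a\hatv_i$ to its profiled agents. All offers are accepted, so the expected revenue is at least $a$ times the benchmark.

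For the lower bound, choose a positive integer $n$ with $q=a^{-1/n}\leq b$. For $j=0,\dots,n$, call the value $aq^j\in[a,1]$ level $j$. Independently for each agent, the prediction is at level $j<n$ with probability $(1-a)a^j$ and at level $n$ with probability $a^n$. Given a prediction at level $j$, the valuation is at level $\min\{j+1,n\}$ with probability $a$ and at level $0$ otherwise. The valuation has the same distribution as the prediction, and their ratio lies in $[a,q]$. Valuations are at most $1$, and a price above $a$ is accepted with probability at most $a$, whatever the mechanism has seen so far. Hence, each offer earns at most $a$ in conditional expectation.

In variant (i), the revenue is therefore at most $a$, while the benchmark tends to $1$ as the number of agents grows. For variant (ii), take $k$ disjoint groups of $m$ agents, and call a set feasible if it lies within one group. The benchmark tends to $m$ as $k\to\infty$. The first sale earns at most $1$ and fixes the group, after which at most $m-1$ offers are possible. So the revenue is at most $1+(m-1)a$. Letting $m\to\infty$ proves the claim.
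\end{proof}

\section{Lower bounds for MHR distributions}\label{sec:mhr}

We return to the two-agent model of Section~\ref{sec:prelim} and assume $a>0$. We first give a mechanism that interpolates between $\moc$ and $\mpi$. We then show that it is the most robust one on the exponential distribution, for the parameters in Theorem~\ref{thm:exp}.

Let $L=a\hatv$, a price that $h$ is certain to accept, and define
\[
D(p)=p\,(1-F(p))-\E[\min\{L,p\}].
\]
This function is continuous, vanishes at $0$, and tends to $-\E[L]$ at infinity. Let $\delta\geq 0$ be its maximum, attained at $p^*$. Choose $r\geq 0$ with $\E[(r-L)^+]=\delta$, taking $r=0$ if $\delta=0$. Finally, let
\[
C=\max\{L,r\},\qquad\Lambda_F=\E[\max\{\phi(v_s),C\}].
\]
Mechanism $\mhyb$ sells to $s$ if $\phi(v_s)\geq C$. Otherwise, it offers $h$ the price $L$ if $\phi(v_s)\geq r$, and the price $\max\{L,p^*\}$ if $\phi(v_s)<r$.

\begin{lemma}\label{lem:hybrid}
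For regular $F$, mechanism $\mhyb$ has expected revenue $\Lambda_F$ under every admissible prediction.
\end{lemma}

\begin{proof}
If $\phi(v_s)\geq r$, the virtual revenue is $\max\{\phi(v_s),L\}=\max\{\phi(v_s),C\}$. If $\phi(v_s)<r$, then $h$ pays $p^*\one\{v_h\geq p^*\}+(L-p^*)^+$, because $v_h\geq L$. This payment has expectation $D(p^*)+\E[L]=\E[C]$. The lemma follows, since $v_s$ is independent of $(\hatv,v_h)$.
\end{proof}

Clearly, $\Lambda_F\geq a\B$. Also, $\E[C]=\delta+\E[L]$ is at least $R^*=\max_p p(1-F(p))$. By Jensen's inequality, $\Lambda_F\geq\E[\max\{\phi(v_s),R^*\}]$, which is the revenue of $\mpi$. Thus, $\mhyb$ has robustness at most $1/a$ and is never less robust than $\mpi$.

From now on, let $F(z)=1-e^{-z}$ and $\eta=1/a$. Then $L$ is exponential with rate $\eta$, we have $D(p)=pe^{-p}-(1-e^{-\eta p})/\eta$, and
\begin{align}\label{eq:derivatives}
D^{(k)}(p)=(-1)^k\bigl(\eta^{k-1}e^{-\eta p}-(k-p)e^{-p}\bigr)\qquad\text{for }k\geq 1 .
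\end{align}
The function $e^pD'(p)=1-p-e^{-(\eta-1)p}$ is strictly concave, vanishes at $0$ with slope $\eta-2$, and is negative at $1$. So $D$ increases on $[0,p^*]$ and decreases afterwards. If $\eta\leq 2$, then $p^*=\delta=r=0$. If $\eta>2$, then $0<r\leq p^*<1$, where $r\leq p^*$ holds because $\E[(p^*-L)^+]\geq D(p^*)$. The second case needs the following inequality.

\begin{lemma}\label{lem:technical}
Let $\eta>2$ and $\mu=\E[L\one\{L\leq r\}]$. Then $pD'(p)-D(p)\leq\mu$ for all $p\in[r,p^*]$.
\end{lemma}

\begin{proof}
Let $G(p)=pD'(p)-D(p)$. A direct calculation gives $G(p)=\E[L\one\{L\leq p\}]-p^2e^{-p}$.

Suppose first that $\eta r>2$. We have $r-(1-e^{-\eta r})/\eta=\delta\geq D(1)\geq 1/e-1/\eta$, and so $r\geq 1/e-e^{-2}/2>1/4$. Since $\eta ze^{-\eta z}\leq 1/e$ for all $z$, and $p<1$, we get
\[
\E[L\one\{r<L\leq p\}]\leq\frac{p-1/4}{e}\leq\frac{p^2}{e}\leq p^2e^{-p},
\]
which is the claim.

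Now suppose that $\eta r\leq 2$. Given $L\leq r$, the variable $L/r$ has density proportional to $e^{-\eta rz}$ on $[0,1]$. Its mean decreases with $\eta r$, so it is at least $\frac12-\frac{1}{e^2-1}>\frac13$. Hence, $\mu\geq\frac12\E[(r-L)^+]=\delta/2$, and it suffices to show that $G\leq\delta/2$ on $[0,p^*]$.

The function $(2-p)e^{(\eta-1)p}$ is increasing on $[0,1]$, and $D'(0)=D'(p^*)=0$. By (\ref{eq:derivatives}), $D''$ therefore changes sign exactly once on $[0,p^*]$, from positive to negative, at some point $q$. As $G'(p)=pD''(p)$, the maximum of $G$ on $[0,p^*]$ is $G(q)$. For $p\in[0,q]$, we have $\eta e^{-\eta p}\geq(2-p)e^{-p}$. Since $\eta>2$ and $p<1$, this implies
\[
\eta^2e^{-\eta p}\geq(3-p)e^{-p}\qquad\text{and}\qquad\eta^3e^{-2\eta p}\geq(4-2p)e^{-2p}.
\]
By (\ref{eq:derivatives}), the first inequality says that $D'$ is concave on $[0,q]$. Thus $D(q)\geq qD'(q)/2$, that is, $G(q)\leq D(q)$. The second says that $D''$ is convex on $[0,2q]$, so $D''(q+t)+D''(q-t)\geq 2D''(q)=0$ for $t\in[0,q]$. Integrating once gives $D'(q+t)\geq D'(q-t)$, and integrating again gives $D(2q)\geq 2D(q)$. Altogether, $G(q)\leq D(q)\leq D(2q)/2\leq\delta/2$.
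\end{proof}

\begin{lemma}\label{lem:exp-coupling}
For the exponential distribution, there is a prediction with $v_h\geq a\hatv$ such that $p\cdot\Pr[v_h\geq p\mid\hatv]\leq C$ for all $p>0$. If $(1/a-1)^2+1/b^2\leq 1$, it also satisfies $v_h\leq b\hatv$.
\end{lemma}

\begin{proof}
We specify $\Psi(p\mid L)=\Pr[v_h>p\mid L]$ for $p>0$. It must be non-increasing and right-continuous in $p$, equal to $1$ for $p<L$, and at most $C/p$. Its average over $L$ must be $e^{-p}$.

{\em Prices $p\geq p^*$.} Since $p\geq r$, we have
\begin{align}\label{eq:capped}
\E[\min\{C,p\}]=\E[\min\{L,p\}]+\delta=pe^{-p}+\delta-D(p).
\end{align}
It follows that $\E[C\one\{L\leq p\}]=\E[\min\{C,p\}]-pe^{-\eta p}\geq\delta-D(p)$. Hence, there is a unique $\tau(p)\in[0,p]$ with
\[
\E[C\one\{L\leq\tau(p)\}]=\delta-D(p).
\]
The function $\tau$ is continuous and increasing, with $\tau(p^*)=0$. Set
\[
\Psi(p\mid L)=\min\{1,C/p\}\cdot\one\{L>\tau(p)\}.
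\]
On the event $L\leq\tau(p)$, we have $\min\{C,p\}=C$. So (\ref{eq:capped}) shows that the average of $\Psi$ is $e^{-p}$. The other requirements follow from the monotonicity of $\tau$ and from $\tau(p)\leq p$. For $\eta\leq 2$, this completes the definition.

{\em Prices $p<p^*$, for $\eta>2$.} If $L>r$, set $\Psi(p\mid L)=\min\{1,L/p\}$. If $L\leq r$ and $p\geq r$, set
\[
\Psi(p\mid L)=\sigma(p),\qquad\text{where }\ \sigma(p)=\frac{D(p)+\mu}{p\cdot\Pr[L\leq r]} .
\]
The function $\sigma$ is non-increasing on $[r,p^*]$ by Lemma~\ref{lem:technical}. As $\delta+\mu=r\Pr[L\leq r]$, we have $\sigma(p)\leq r/p$, with equality at $p^*$. So the definitions agree at $p^*$. For $p\in[r,p^*]$, the average of $\Psi$ is $(\E[\min\{L,p\}]-\mu+D(p)+\mu)/p=e^{-p}$. In particular,
\begin{align}\label{eq:low-mass}
\Pr[L\leq r]\,(1-\sigma(r))=F(r).
\end{align}
It remains to treat $L\leq r$ and $p<r$. Let $T$ be the increasing map that carries the distribution of $L$ conditioned on $[0,r]$ to $F$ conditioned on $[0,r]$. The ratio of the second density to the first is increasing, so $T(L)\geq L$. Set $\Psi(p\mid L)=1-(1-\sigma(r))\one\{T(L)\leq p\}$. By (\ref{eq:low-mass}), the average of $\Psi$ is $1-F(p)$ for $p<r$ as well, and all requirements hold.

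{\em Finite $b$.} The condition on $a$ and $b$ implies $\eta<2$, so $C=L$ and $\delta=0$. Let $\theta=1/b$. To get $v_h\leq b\hatv=b\eta L$, it suffices that $\tau(p)\geq\theta p/\eta$ for all $p$. Since $\E[L\one\{L\leq t\}]=(1-(1+\eta t)e^{-\eta t})/\eta$, this is equivalent to
\[
g(p)=(1+\theta p)e^{(1-\theta)p}-\eta p-e^{-(\eta-1)p}\geq 0 .
\]
This holds because $g(0)=g'(0)=0$ and $g''(p)\geq 1-\theta^2-(\eta-1)^2\geq 0$ for all $p\geq 0$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $F(z)=1-e^{-z}$ and $a>0$. Suppose that $b=\infty$ or that $(1/a-1)^2+1/b^2\leq 1$. Among all mechanisms of Section~\ref{sec:prelim}, including randomized ones, $\mhyb$ has the best robustness on $F$, namely $(1+\frac{1}{2e})/\Lambda_F$. For $a\geq 1/2$, this robustness equals
\[
\frac{1+\frac{1}{2e}}{a+\frac{1}{e(1+a)}} .
\]
\end{theorem}

\begin{proof}
Under the prediction of Lemma~\ref{lem:exp-coupling}, condition on $v_s$, $\hatv$, and the coins. A sale to $s$ has virtual revenue $\phi(v_s)$, and any offer to $h$ earns at most $C$ in expectation. No mechanism therefore earns more than $\Lambda_F$, and $\mhyb$ guarantees this amount by Lemma~\ref{lem:hybrid}. For $x\geq 0$, we have $\E[\max\{\phi(v_s),x\}]=x+e^{-1-x}$. Averaging over $x=v_h$ gives $\B=1+\frac{1}{2e}$. For $a\geq 1/2$, we have $C=a\hatv$, and averaging gives $\Lambda_F=a+\frac{1}{e(1+a)}$.
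\end{proof}

For symmetric errors, the condition of the theorem is $\eta^3\leq\eta^2+\eta+1$, which holds for $\eta\leq 1.839$. For example, with $\eta=1.1$, the best worst-case robustness over MHR distributions lies between $1.074$ and $1.1$. Table~\ref{tab:exp} gives further values. As $a\to 0$, both $\delta$ and $r$ tend to $1/e$, and the bound tends to the robustness of $\mpi$ on the exponential distribution. Already for $1/a=5$ and $b=\infty$, no mechanism improves on $\mpi$ by more than half a percent on this distribution.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$1/a$ & $1.1$ & $1.5$ & $2$ & $3$ & $5$ & $\to\infty$\\
\midrule
best robustness & $1.075$ & $1.334$ & $1.589$ & $1.828$ & $1.894$ & $1.902$\\
\bottomrule
\end{tabular}
\caption{Rounded values of the bound of Theorem~\ref{thm:exp} for $b=\infty$. The first two values also apply to $b=1/a$.}
\label{tab:exp}
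\end{table}

\section{Discussion}\label{sec:discussion}

For regular distributions with finite mean, we have determined how far a known multiplicative error bound can improve consistency and robustness in the model of \citet{CK25}. One mechanism attains the whole frontier, for two agents as well as for matroids, and the distribution of its random factor does not depend on $F$.

For MHR distributions with bounded error, a gap remains between Theorems~\ref{thm:upper} and~\ref{thm:exp}, and we do not claim that the exponential distribution is the worst case. Even for that distribution, the most robust mechanism is not known for finite $b$ outside the region of Theorem~\ref{thm:exp}. It would also be interesting to know the frontier for constraints between those of Theorems~\ref{thm:matroid} and~\ref{thm:beyond}, such as matchings.

\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2007)]{BIK07}
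M.~Babaioff, N.~Immorlica, and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. In {\em SODA}, 2007.

\bibitem[Bachrach et~al.(2026)]{BCTYZ26}
N.~Bachrach, Y.-C. Chen, I.~Talgam-Cohen, X.~Yang, and W.~Zhang. Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208, 2026.

\bibitem[Bergemann et~al.(2015)]{BBM15}
D.~Bergemann, B.~Brooks, and S.~Morris. The limits of price discrimination. {\em American Economic Review}, 105(3), 2015.

\bibitem[Breiman(1965)]{B65}
L.~Breiman. On some limit theorems similar to the arc-sin law. {\em Theory of Probability and Its Applications}, 10(2), 1965.

\bibitem[Caragiannis and Kalantzis(2024)]{CK24}
I.~Caragiannis and G.~Kalantzis. Randomized learning-augmented auctions with revenue guarantees. In {\em IJCAI}, 2024. arXiv:2401.13384.

\bibitem[Caragiannis and Kalantzis(2025)]{CK25}
I.~Caragiannis and G.~Kalantzis. Selling an item among a strategic bidder and a profiled agent. arXiv:2502.12313, 2025.

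\bibitem[Carrasco et~al.(2018)]{CFKMMM18}
V.~Carrasco, V.~Farinha Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira. Optimal selling mechanisms under moment conditions. {\em Journal of Economic Theory}, 177, 2018.

\bibitem[Chawla et~al.(2010)]{CHMS10}
S.~Chawla, J.~D. Hartline, D.~L. Malec, and B.~Sivan. Multi-parameter mechanism design and sequential posted pricing. In {\em STOC}, 2010.

\bibitem[Chen et~al.(2019)]{CHLS19}
Y.-C. Chen, W.~He, J.~Li, and Y.~Sun. Equivalence of stochastic and deterministic mechanisms. {\em Econometrica}, 87(4), 2019.

\bibitem[Elmachtoub et~al.(2021)]{EGH21}
A.~N. Elmachtoub, V.~Gupta, and M.~L. Hamilton. The value of personalized pricing. {\em Management Science}, 67(10), 2021.

\bibitem[Lobel et~al.(2025)]{LMM25}
I.~Lobel, H.~Moreira, and O.~Mouchtaki. Randomly wrong signals: Bayesian auction design with ML predictions. arXiv:2502.08792, 2025.

\bibitem[Myerson(1981)]{M81}
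R.~B. Myerson. Optimal auction design. {\em Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Sundar et~al.(2026)]{SSPS26}
M.~Sundar, A.~Sun, S.~Prasad, and D.~Sharma. Auctions with price predictions. arXiv:2609.38554, 2026.

\bibitem[Tang et~al.(2026)]{TTW26}
Z.~G. Tang, Y.~Tao, and S.~Wang. Optimal pricing with unreliable signals. arXiv:2604.02758, 2026.

\bibitem[Xu and Lu(2022)]{XL22}
C.~Xu and P.~Lu. Mechanism design with predictions. In {\em IJCAI}, 2022.

\end{thebibliography}
\end{document}
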